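# Optimally Reconstructing Weighted Graphs Using Lines in a Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

An additive query to a hidden weighted graph returns the total weight of the edges inside a chosen set of vertices. Mazzawi (SODA 2010) proved that a graph with $n$ vertices and $m$ edges can be reconstructed in deterministic polynomial time from the optimal number

$$O\left(\frac{m\log\frac{n^2}{m}}{\log m}\right)$$

of such queries, asked in $\log n$ rounds. The same work gives the optimal bound for positive integer weights.

We give a short proof of the whole theorem that relies on no outside result. Its main step is an identity about the lines through a point of a grid, which replaces the Fourier-analytic coin weighing theorem behind the original proof.

## 1 Introduction

Let $G=(V,E,w)$ be an undirected graph on $n$ known vertices, whose edges and weights $w:E\to\mathbb Z^+$ are hidden. We wish to find them by asking additive queries

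$$Q(S)=\text{the total weight of the edges with both ends in }S,$$

where $S\subseteq V$. Let $m=Q(V)$, which in the unweighted case is the number of edges.

Queries are *non-adaptive* if all are chosen before any is answered. A *round* is a set of non-adaptive queries, and it may depend on the answers from earlier rounds.

Counting shows that unweighted graphs require $\Omega(m\log(n^2/m)/\log m)$ queries. Grebinski and Kucherov [8] gave a polynomial time algorithm with $O(n^2/\log n)$ queries, and Reyzin and Srivastava [15] gave one with $O(m\log n)$. Choi and Kim [5] matched the lower bound non-constructively. Mazzawi [12] matched it in deterministic polynomial time, building on Bshouty's coin weighing theorem [1]. Later polynomial time algorithms handle real weights, but they are randomized [4, 9] or ask $O(m\log\log m)$ extra queries [2].

We reprove Mazzawi's theorem for all $n,m\ge2$. The algorithm is deterministic, runs in polynomial time, uses at most $\lceil\log n\rceil$ rounds and asks $O(k(n,m))$ queries, where

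$$k(n,m)=\begin{cases}\dfrac{m\log(n^2/m+1)}{\log m}& m<n^2,\\[2ex] \dfrac{n^2\log(m/n^2+1)}{\log n}& n^2\le m<n^4,\\[2ex] n^2& m\ge n^4.\end{cases}$$

This covers both Theorem 4.1 and Appendix A of [12]. We keep the outline of that paper, which refines the adjacency matrix block by block and reduces each refinement to a few vector problems. The proof becomes simpler in three places.

1. **Vectors.** The constructions behind optimal coin weighing use recursion [3], Möbius inversion [10] or Fourier analysis [1]. Here each number we need is a sum of answers minus one other answer (Lemma 2.1). The only geometric fact used is that two points determine a line.
2. **Matrices.** In [12], rows and independent sets of entries are extracted one after another, and decoding a set uses the values of the earlier ones. We partition the entries once (Lemma 3.1) and decode each part on its own.
3. **Counting.** The cost of a vector is linear in its number of bits, plus a fixed overhead, so costs simply add. This removes the implicit query bounds and both mean inequalities of [12]. One estimate then handles $m<n^2$ and $m\ge n^2$ together.

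Several ingredients have earlier sources. Reading many unknowns as the digits of one integer is standard in coin weighing [10, 1]. Using the lines through a point as disjoint ways to recover one symbol is familiar from majority-logic decoding [11] and batch codes [14], and sharing work among independent evaluations recalls Uhlig's theorem [16]. We know of no earlier use of Lemma 2.1 in coin weighing. Merging rows with disjoint supports, with crowded columns treated separately, comes from the estimation of sparse Jacobians [7, 6]; see also [13]. Crowded rows are treated separately in [12] too.

Section 2 fixes notation and solves the vector problem. Section 3 reconstructs a matrix from known bounds on its entries. Section 4 proves the main theorem, and Section 5 lists open problems.

## 2 Preliminaries

**2.1 Notation** Logarithms are to base 2. We write $[c]=\{1,\dots,c\}$ and $\mathbb N_0=\{0,1,2,\dots\}$, and $1_X$ is the indicator vector of a set $X$.

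For $b\in\mathbb N_0$, let $\ell(b)=\lceil\log(b+1)\rceil$ be the number of binary digits of $b$. Thus $b<2^{\ell(b)}$ and $\ell(b)\le b$. For a matrix $B=(b_{ij})$ over $\mathbb N_0$, let $\ell(B)=\sum_{i,j}\ell(b_{ij})$, and let $wt(B)$ be the number of its non-zero entries.

**2.2 Vector Reconstruction** In this subsection $v\in\mathbb N_0^r$ is a hidden vector. A query is a set $T\subseteq[r]$, and its answer is $g(T)=\sum_{e\in T}v_e$.

**THEOREM 2.1.** *Suppose we are given positive integers $\ell_1,\dots,\ell_r$ with sum $L$, such that $v_e<2^{\ell_e}$ for all $e$. For every integer $t\ge1$, we can reconstruct $v$ from at most*

$$2L/t+8^t$$

*non-adaptive queries, in time polynomial in $L$ and $2^t$.*

The theorem rests on the following lemma. It says that weighted sums over disjoint sets cost two queries each, plus an overhead that does not depend on the number of sums.

**LEMMA 2.1.** *Let $I_0,\dots,I_{K-1}\subseteq[r]$ be disjoint, possibly empty sets, and let $\gamma_1,\dots,\gamma_r\in[c]$. Then all the sums*

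$$W_p=\sum_{e\in I_p}\gamma_ev_e\qquad(0\le p<K)$$

*can be computed from at most $2K+c^3$ non-adaptive queries.*

*Proof.* Identify each index $p$ with the point $(p\bmod c,\lfloor p/c\rfloor)$ of the real plane. Consider the lines that have slope in $[c]$ and contain at least one of these $K$ points. The line of slope $j$ through such a point $(a,b)$ has intercept $b-ja$, an integer strictly between $-c^2$ and $K/c$. So there are at most $c(K/c+c^2)=K+c^3$ lines.

Write $\Lambda(p,j)$ for the line of slope $j$ through $p$, and let

$$Z_{p,j}=\{e\in I_p:\gamma_e\ge j\}.$$

We ask one query for each line $\Lambda$, of slope $j$ say, and one for each point $p$:

$$U_\Lambda=\bigcup_{q\in\Lambda}Z_{q,j},\qquad\qquad D_p=\bigcup_{j=1}^c\ \bigcup_{q\in\Lambda(p,j),\ q\ne p}Z_{q,j}.$$

Here $q$ ranges over the $K$ points. A point $q\neq p$ lies on at most one line through $p$. Hence each query takes at most one subset from each $I_q$, and all the unions are disjoint. In the following difference, the terms with $q\ne p$ therefore cancel:

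$$\sum_{j=1}^c g\big(U_{\Lambda(p,j)}\big)-g(D_p)=\sum_{j=1}^c g(Z_{p,j})=W_p.$$

The last equality holds because each $e\in I_p$ belongs to $Z_{p,j}$ for exactly $\gamma_e$ values of $j$. ■

*Proof of Theorem 2.1.* Let $o_e=\ell_1+\dots+\ell_{e-1}$, and write $o_e=tp+h$ with $0\le h<t$. Put $e$ in $I_p$ and set $\gamma_e=2^h$. Lemma 2.1, with $K=\lceil L/t\rceil$ and $c=2^{t-1}$, gives all the $W_p$ from at most $2L/t+2+8^{t-1}\le 2L/t+8^t$ queries. Now compute

$$\sum_p2^{tp}W_p=\sum_e2^{o_e}v_e.$$

The binary digits of this integer in positions $o_e,\dots,o_e+\ell_e-1$ are those of $v_e$. The queries and the decoding are given by the explicit formulas above, so the time is polynomial in $L$ and $2^t$. ■

**2.3 From Graphs to Matrices** As in [8], we pass to the weighted adjacency matrix $A_G$, in which a loop, if present, is entered with twice its weight. Then $Q(S)=\frac12 1_S^TA_G1_S$, and for all $X,Y\subseteq V$,

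$$1_X^TA_G1_Y=Q(X\cup Y)+Q(X\cap Y)-Q(X\setminus Y)-Q(Y\setminus X).$$

To check this, let $a,b,z$ be the indicators of $X\setminus Y$, $Y\setminus X$ and $X\cap Y$. By the symmetry of $A_G$, both sides expand to $a^TA_Gb+a^TA_Gz+z^TA_Gb+z^TA_Gz$.

The entries of $A_G$ sum to $2m$, and $k(n,2m)=O(k(n,m))$. So it suffices to reconstruct a matrix $A\in\mathbb N_0^{n\times n}$ from queries

$$f(X,Y)=1_X^TA1_Y,\qquad X,Y\subseteq[n].$$

From now on we use these queries, and $A$ need not be symmetric.

## 3 Bounded Matrix Reconstruction

We first treat the case in which each entry has a known upper bound.

**THEOREM 3.1.** *Let $A\in\mathbb N_0^{n\times n}$ be hidden and $B\in\mathbb N_0^{n\times n}$ be given, with $a_{ij}\le b_{ij}$ for all $i,j$. For every integer $t\ge1$, we can reconstruct $A$ from at most*

$$2\ell(B)/t+3\cdot8^t\,wt(B)^{2/3}$$

*non-adaptive queries, in time polynomial in $n$, $\ell(B)$ and $2^t$.*

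Let $P=\{(i,j):b_{ij}>0\}$, and call its elements *cells*. We may assume $P\ne\emptyset$. Call a set $F\subseteq P$ *free* if every $T\subseteq F$ satisfies

$$T=P\cap(X\times Y),$$

where $X$ and $Y$ are the sets of rows and columns that meet $T$. Since $A$ vanishes outside $P$, the query $f(X,Y)$ then returns the sum of the entries in $T$. Thus the entries in a free set form a hidden vector in the sense of Section 2.2.

**LEMMA 3.1.** *In polynomial time, $P$ can be partitioned into at most $3|P|^{2/3}$ free sets.*

*Proof.* Let $\Delta=|P|^{1/3}$. Call a column *heavy* if it has more than $\Delta$ cells, and *light* otherwise. There are at most $\Delta^2$ heavy columns, and the cells of each form a free set.

To handle the remaining cells, start with every row in a class of its own. As long as possible, merge two classes such that no light column has cells in both. Throughout, each class has at most one cell in each light column. So the cells that a class has in light columns form a free set.

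Suppose $r$ classes remain. For each ordered pair of distinct classes, some light column has a cell in the first and a cell in the second. This pair of cells determines the pair of classes. There are at most $|P|\Delta=\Delta^4$ ordered pairs of cells that share a light column. Hence $r(r-1)\le\Delta^4$, and $r\le\Delta^2+1$. In all we have at most $2\Delta^2+1\le3\Delta^2$ free sets. ■

**3.1 The Algorithm** Partition $P$ by Lemma 3.1. Apply Theorem 2.1 to each part, giving the cell $(i,j)$ the length $\ell(b_{ij})$. Set the entries outside $P$ to zero.

**3.2 Complexity Analysis**

*Proof of Theorem 3.1.* The queries depend only on $B$ and $t$, so they are non-adaptive. The lengths of all the cells sum to $\ell(B)$, and the overhead $8^t$ is paid once for each of at most $3\,wt(B)^{2/3}$ parts. The time bound follows from Lemma 3.1 and Theorem 2.1. ■

## 4 The Main Algorithm

It remains to supply the upper bounds. Following [12], we take them from the sums over larger blocks.

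**THEOREM 4.1.** (Mazzawi [12]) *Let $A\in\mathbb N_0^{n\times n}$ be a hidden matrix whose entries sum to $m$, where $n,m\ge2$. A deterministic algorithm, which need not know $m$, reconstructs $A$ from $O(k(n,m))$ queries. It uses at most $\lceil\log n\rceil$ rounds and time polynomial in $n$ and $\log m$.*

Let $d=\lceil\log n\rceil$, and pad $A$ with zeros to size $2^d\times2^d$. For $i\in[d]$, cut the rows and the columns into $2^i$ equal intervals, and let $A^{(i)}$ be the $2^i\times2^i$ matrix of block sums. Its entries sum to $m$, and $A^{(d)}=A$. A query to $A^{(i)}$ is a single query to $A$, obtained by replacing each index by its interval.

The algorithm is as follows.

1. In the first round, ask for the four entries of $A^{(1)}$. This reveals $m$. If $d=1$, stop.
2. If $m\ge n^4$, ask for all $n^2$ entries in a second round and stop.
3. Otherwise let $s=\min\{m,n^2\}$ and $t=\lceil(\log s)/12\rceil$. For $i=1,\dots,d-1$, form $B$ by replacing each entry of $A^{(i)}$ with a $2\times2$ block of copies of it. Reconstruct $A^{(i+1)}$ from $B$ in one round, by Theorem 3.1.

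Since $A$ is non-negative, the sum over a block bounds the sum over each of its quarters. So $A^{(i+1)}\le B$ entrywise, and the algorithm is correct. It uses at most $d$ rounds. It runs in polynomial time because $2^t\le2s^{1/12}$ and $\ell(B)=O(n^2\log m)$.

**4.1 Complexity Analysis**

*Proof of Theorem 4.1.* Only the queries of step 3 remain to be counted, so assume $m<n^4$. Let $\lambda$ be the least positive integer with

$$\max\{m,n^2\}\le2^\lambda s.$$

Whether $m<n^2$ or $m\ge n^2$, we have $k(n,m)=\Theta(s\lambda/\log s)$.

For $i<d$ we have $4^i<n^2$. So in iteration $i$,

$$wt(B)\le4\min\{m,4^i\}\le4s\qquad\text{and}\qquad\ell(B)=4\ell(A^{(i)}).$$

Also $8^t\le8s^{1/4}$, and the number of iterations is less than $\log n\le(\lambda+\log s)/2\le\lambda\log s$. By Theorem 3.1, step 3 asks

$$O\left(\frac1{\log s}\sum_{i=1}^{d-1}\ell(A^{(i)})\;+\;s^{11/12}\lambda\log s\right)$$

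queries. The second term is $O(s\lambda/\log s)$. It therefore suffices to prove

$$\sum_{i=1}^{d-1}\ell(A^{(i)})=O(s\lambda).\tag{4.1}$$

Deleting the last $h$ binary digits of $b$ leaves $\lfloor b/2^h\rfloor$, so $\ell(b)\le h+b/2^h$ for every integer $h\ge0$. Summing over the entries of $A^{(i)}$ gives

$$\ell(A^{(i)})\le4^ih+m/2^h.\tag{4.2}$$

If $4^i\le s$, write $i=\lfloor\frac12\log s\rfloor-j$ with $j\ge0$, and take $h=\lambda+j$ in (4.2). These levels contribute at most

$$\sum_{j\ge0}\left(\frac{s(\lambda+j)}{4^j}+\frac{s}{2^j}\right)=O(s\lambda).$$

Every other level satisfies $s<4^i<n^2\le2^\lambda s$. There are at most $\lambda$ such levels, and they occur only when $s=m$. By (4.2) with $h=0$, each contributes at most $s$. This proves (4.1) and the theorem. ■

## 5 Open Problems

Mazzawi [12] asked whether a constant number of rounds suffices for an optimal polynomial time algorithm. Our proof does not settle this. It uses adaptivity only to learn $m$ and the bounds $B$, so a way to obtain comparable bounds in fewer rounds would reduce the number of rounds.

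The identity in Lemma 2.1 holds for arbitrary real vectors, since integrality enters only when the digits are read. Can it be used to reconstruct graphs with $m$ edges and real weights from $O(m\log n/\log m)$ queries in deterministic polynomial time, matching the randomized bound of [4]?
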